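# The Conjugate Residual Method Certifies Curvature Within a Factor of Two and Dominates Truncated CG at Equal Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahito and Orban [*SIAM J. Optim.*, 29 (2019), pp. 1988–2025] adapted the conjugate residual method (CR) to linesearch and trust-region methods and proved global convergence. We strengthen the estimates behind both results, in exact arithmetic and for every symmetric model Hessian $H$. First, until nonpositive curvature is met, the smallest Rayleigh quotient among the CR search directions is at most twice the smallest Ritz value. With gradient $g$ and curvature threshold $\epsilon$, the linesearch step has norm at most $\max(1,\sqrt7/(2\epsilon))\|g\|$, where the earlier constant was $\max(1,n\|H\|/\epsilon^2)$. The constants $2$ and $\sqrt7/2$ are best possible. For a relative residual tolerance $\tau\in(0,1)$, the step requires $O(1+\sqrt{\|H\|/\epsilon}\,\log(2/\tau))$ inner iterations. Second, with zero tolerances, truncated CR decreases the model at least as much as the truncated conjugate gradient method (CG) on every trust-region subproblem, convex or not. This comparison is at equal radius, and CR may need more operator-vector products.

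**Key words.** conjugate residual method, conjugate gradient method, inexact Newton method, trust-region method, Ritz value, Hardy inequality

**AMS subject classifications.** 49M15, 65F10, 65K05, 90C30

## 1. Introduction

Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1}$$

where $f$ is smooth but need not be convex. At an iterate $x$, let $g=\nabla f(x)\ne0$ and let $H$ be a symmetric approximation of $\nabla^2f(x)$. Linesearch Newton methods obtain a direction from

$$Hs=-g,\tag{2}$$

and trust-region methods obtain a step from

$$\underset{s}{\text{minimize}}\ \ m(s):=g^Ts+\tfrac12s^THs\quad\text{subject to }\|s\|\le\Delta.\tag{3}$$

The usual iterative solvers are the truncated CG methods of Dembo and Steihaug (1983) for (2) and of Steihaug (1983) for (3). Building on monotonicity results of Fong and Saunders (2012), Dahito and Orban (2019) proposed CR for both tasks.

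Their linesearch variant stops when a residual or a search direction has Rayleigh quotient at most $\epsilon$. Its global convergence rests on their Lemma 1: if $\|H\|\le M$, the step satisfies

$$g^Ts\le-\min(1,\epsilon/M^2)\,\|g\|^2,\qquad \|s\|\le\max(1,nM/\epsilon^2)\,\|g\|.\tag{4}$$

Their trust-region variant converges because, for a constant $\kappa>0$,

$$m(s)\le-\kappa\|g\|\min\Big(\frac{\|g\|}{1+\|H\|},\Delta\Big).\tag{5}$$

They were surprised to observe that CR outperforms CG on nonconvex problems in the trust-region setting. They also asked whether CR shares the property, due to Yuan (2000), that truncated CG attains half of the optimal decrease when $H$ is positive definite.

Later work has concentrated on the curvature along residuals. Liu and Roosta (2022) showed that its sign reveals when $H$ ceases to be positive definite on the Krylov subspace. Smee and Roosta (2024, Lemma B.1) gave a quantitative form, also used by Smee and Roosta (2026): if the residuals have Rayleigh quotients above $\epsilon$, the curvature on the subspace is at least $\epsilon/(n+1)$. For CG, Royer, O'Neill, and Wright (2020) obtained an inner iteration bound with square-root dependence on $M/\epsilon$. They do so by adding a test on the decay of the residual and, when it is triggered, searching the earlier iterates for low curvature. Rahbarnia, Monnet, and Orban (2026) derive sufficient decrease for CR in a regularization method from the first CR iterate, as was done for (5).

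We improve (4) and (5) without changing either algorithm.

In the linesearch context, the test on search directions certifies curvature $\epsilon/2$ on the whole Krylov subspace, whatever $n$ and $\|H\|$. We replace $nM/\epsilon^2$ in (4) by the optimal constant $\sqrt7/(2\epsilon)$, and obtain the square-root iteration bound with no additional test (Theorems 1–3). These conclusions fail for methods that test only residuals, and for truncated CG.

In the trust-region context, with zero tolerances, the model value at the CR step is never larger than at the CG step for the same radius (Theorem 4). Every lower bound on the decrease of truncated CG therefore holds for CR as well.

Section 2 sets up the coordinates used in all proofs. Sections 3 and 4 treat linesearch and trust-region methods, section 5 treats least squares, and section 6 concludes.

**Notation.** Norms are Euclidean and arithmetic is exact. We write $K_k=\operatorname{span}\{g,Hg,\dots,H^{k-1}g\}$, $K_0=\{0\}$, and $t_+=\max(t,0)$.

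## 2. Properties of CR

CR starts from $s_0=0$ and $r_0=p_0=-g$. With $\rho_k=\|r_k\|^2$, $\zeta_k=r_k^THr_k$, and $\alpha_{k+1}=\zeta_k/\|Hp_k\|^2$, it computes

$$s_{k+1}=s_k+\alpha_{k+1}p_k,\qquad r_{k+1}=r_k-\alpha_{k+1}Hp_k,\qquad p_{k+1}=r_{k+1}+\frac{\zeta_{k+1}}{\zeta_k}p_k,\tag{6}$$

so that $r_k=-g-Hs_k$. Let $\ell$ be the first index with $\zeta_\ell\le0$. Either $r_\ell=0$ and $s_\ell$ solves (2), or $r_\ell$ is a direction of nonpositive curvature. For $k<\ell$, (6) gives

$$p_k=\zeta_kv_k,\qquad v_k:=\sum_{j=0}^kr_j/\zeta_j.\tag{7}$$

The identities in this section are essentially classical; see Hestenes and Stiefel (1952), Luenberger (1970), and Liu and Roosta (2022). We prove them in the form we need.

**Lemma 1.** *The recurrences are well defined up to index $\ell\le n$, and $\rho_0>\dots>\rho_\ell\ge0$. For $0\le i,j,k\le\ell$,*

$$r_i^THr_j=0\quad(i\ne j),\qquad r_i^Tr_j=\rho_{\max(i,j)},\tag{8}$$

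$$s_k=\sum_{j<k}\frac{\rho_j-\rho_k}{\zeta_j}\,r_j.\tag{9}$$

*Moreover, $r_0,\dots,r_{k-1}$ is a basis of $K_k$, and $s_k$ minimizes $\|Hs+g\|$ over $K_k$.*

*Proof.* Suppose that $\zeta_0,\dots,\zeta_k>0$ and that (8) holds for indices up to $k$. By (7), $r_j^THp_k=\zeta_k$ for all $j\le k$. Hence $Hp_k\neq0$ and $\alpha_{k+1}>0$. For $i<k$,

$$\alpha_{i+1}(Hp_i)^THp_k=(r_i-r_{i+1})^THp_k=0,$$

so $r_{k+1}^THp_i=r_k^THp_i=0$. The choice of $\alpha_{k+1}$ gives $r_{k+1}^THp_k=0$. Thus $r_{k+1}$ is conjugate to $r_0,\dots,r_k$.

Next, $r_j^Tr_{k+1}=\rho_k-\alpha_{k+1}\zeta_k$ for all $j\le k$, and

$$\rho_{k+1}=r_{k+1}^T(r_k-\alpha_{k+1}Hp_k)=r_{k+1}^Tr_k.$$

This extends (8) to index $k+1$ and shows that $\rho_k-\rho_{k+1}=\alpha_{k+1}\zeta_k>0$. It follows that $s_{k+1}-s_k=(\rho_k-\rho_{k+1})v_k$, and summation gives (9).

Conjugate vectors of positive curvature are independent, and $r_j\in K_{j+1}$. This proves the claim on the basis and the bound $\ell\le n$. Finally, $r_k\perp HK_k$ is the optimality condition for the residual norm. ∎

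Let $z=\sum_{j=0}^kc_jr_j$ with $k\le\ell$, and write $C_j=c_0+\dots+c_j$ and $C_{-1}=0$. By (8),

$$-g^Tz=\sum_{j=0}^k\rho_jc_j,\qquad z^THz=\sum_{j=0}^k\zeta_jc_j^2,\tag{10}$$

$$\|z\|^2=\sum_{j=0}^k\rho_j(C_j^2-C_{j-1}^2)=\sum_{j<k}(\rho_j-\rho_{j+1})C_j^2+\rho_kC_k^2.\tag{11}$$

The model is therefore separable in the coordinates $c_j$, and the norm is separable in their partial sums.

**Lemma 2.** *Let $a_j=\rho_j/\zeta_j$ for $j<\ell$. For $k\le\ell$, the $k$th CG iterate from zero is $s_k^C=\sum_{j<k}a_jr_j$. If $r_k\neq0$, the CG search direction at $s_k^C$ is a positive multiple of $r_k$. If $r_\ell=0$, then $s_\ell^C=s_\ell$.*

*Proof.* By (10), $H$ is positive definite on $K_k$. The CG iterate minimizes $m$ over $K_k$, and (10) gives its coordinates. If $r_k\ne0$, then $r_k^T\nabla m(s_k^C)=-\rho_k<0$, so CG has not converged. Its next direction is a descent direction in $K_{k+1}$ that is conjugate to $K_k$. The only such vectors are the positive multiples of $r_k$. The last claim follows from (9). ∎

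Our examples prescribe the behavior of CR, in the spirit of Greenbaum, Pták, and Strakoš (1996).

**Lemma 3.** *Let $\rho_0>\dots>\rho_{n-1}>0$ and $\zeta_0,\dots,\zeta_{n-1}>0$. There are $g\in\mathbb R^n$ and a positive definite $H$ for which CR generates these values and $r_n=0$.*

*Proof.* With $k=n-1$, the right side of (11) is a positive definite form. Hence $\mathbb R^n$ has a basis with $y_i^Ty_j=\rho_{\max(i,j)}$. Define $H$ by $y_j^THy_j=\zeta_j$ and $y_i^THy_j=0$ for $i\ne j$. Set $g=-y_0$, $y_n=0$, $\rho_n=0$, and $w_k=\sum_{j\le k}y_j/\zeta_j$.

Taking inner products with each $y_i$ shows that $(\rho_k-\rho_{k+1})Hw_k=y_k-y_{k+1}$. In particular, $\|Hw_k\|^2=1/(\rho_k-\rho_{k+1})$. If $r_j=y_j$ for $j\le k$, then $p_k=\zeta_kw_k$ and

$$\alpha_{k+1}Hp_k=Hw_k/\|Hw_k\|^2=y_k-y_{k+1}.$$

Thus $r_{k+1}=y_{k+1}$, and induction completes the proof. ∎

## 3. CR in a linesearch context

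### 3.1. Linesearch CR algorithm

We restate Algorithm 2 of Dahito and Orban (2019), merging its two residual tolerances into one relative tolerance.

**Algorithm 1** (linesearch CR). *Require:* $H$, $g\ne0$, $\epsilon>0$, $0\le\tau<1$.

1. Run (6) until the first $k\ge0$ for which
$$\|r_k\|\le\tau\|g\|,\qquad\text{or}\qquad p_k^THp_k\le\epsilon\|p_k\|^2,\qquad\text{or}\qquad\zeta_k\le\epsilon\rho_k.$$
2. Return $s=s_k$ if $k\ge1$, and $s=-g$ if $k=0$.

### 3.2. Curvature along the search directions

For $1\le k\le\ell$, define

$$\lambda_k=\min_{0\ne z\in K_k}\frac{z^THz}{\|z\|^2},\qquad\eta_k=\min_{0\le j<k}\frac{p_j^THp_j}{\|p_j\|^2}.$$

The first is the smallest Ritz value, and the second is what Algorithm 1 monitors. Both are positive by (10).

**Theorem 1.** *For every symmetric $H$, every $g\ne0$, and $1\le k\le\ell$,*

$$\tfrac12\eta_k\le\lambda_k\le\eta_k,\qquad\|s_k\|\le\frac{\sqrt7}{2}\,\frac{\|g\|}{\eta_k}.$$

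By (10) and (11), a lower bound on $\lambda_k$ is a weighted Hardy inequality. The key observation is that the CR search directions are exactly the test functions in the criterion of Kac and Krein (1958) and Muckenhoupt (1972). That criterion would give a factor four. Chen (2015) discusses refined estimates of such Hardy constants. To obtain the factor two, we rearrange the derivative, a device also used by Frank, Laptev, and Weidl (2022). We then apply the classical inequality

$$\int_0^\infty\frac{\varphi(t)^2}{t^2}\,dt\le4\int_0^\infty\varphi'(t)^2\,dt,\tag{12}$$

which holds for locally absolutely continuous $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ (Hardy, Littlewood, and Pólya (1952, Theorem 327)).

*Proof.* We have $\lambda_k\le\eta_k$ because $p_j\in K_k$ for $j<k$. For the other claims, scale $g$ and $H$ so that $\|g\|=\eta_k=1$.

*Step 1: vectors as functions.* Let $\sigma_{-1}=0$ and $\sigma_j=\sum_{i\le j}1/\zeta_i$ for $j<k$. Set $\rho(t)=\rho_j$ on $(\sigma_{j-1},\sigma_j]$ and $\rho(t)=0$ for $t>\sigma_{k-1}$. For locally absolutely continuous $\varphi$ with $\varphi(0)=0$, define

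$$N(\varphi):=\int_0^\infty2\rho\,\varphi\varphi'\,dt=\sum_{j<k-1}(\rho_j-\rho_{j+1})\varphi(\sigma_j)^2+\rho_{k-1}\varphi(\sigma_{k-1})^2.$$

The second expression shows that $|\varphi|\le\Phi$ implies $N(\varphi)\le N(\Phi)$.

To $z=\sum_{j<k}c_jr_j$ associate the continuous function $\varphi_z$ that vanishes at zero, has slope $\zeta_jc_j$ on $(\sigma_{j-1},\sigma_j)$, and is constant after $\sigma_{k-1}$. Then $\varphi_z(\sigma_j)=C_j$. By (10) and (11),

$$\|z\|^2=N(\varphi_z),\qquad z^THz=\int_0^\infty(\varphi_z')^2\,dt.$$

*Step 2: the information in the search directions.* By (7), the function associated with $v_j$ is $\min(t,\sigma_j)$. Let $h(t)=\int_0^t2y\rho(y)\,dy$. Since $\eta_k=1$,

$$h(\sigma_j)=\|v_j\|^2\le v_j^THv_j=\sigma_j\qquad(j<k).$$

The function $h$ vanishes at zero, is convex on each $[\sigma_{j-1},\sigma_j]$, and is constant after $\sigma_{k-1}$. Hence $h(t)\le t$ for all $t\ge0$. Because $\rho\le1$, we also have $h(t)\le t^2$. Thus $h\le\bar h$, where $\bar h(t):=\min(t^2,t)$.

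If $\psi\ge0$ is nonincreasing on $(0,\infty)$, each set $\{\psi>y\}$ is an interval starting at zero. Integrating $h(t)\le t$ and $h\le\bar h$ over the levels $y$ gives

$$\int_0^\infty\psi h'\,dt\le\int_0^\infty\psi\,dt,\qquad\int_0^\infty\psi h'\,dt\le\int_0^\infty\psi\bar h'\,dt.\tag{13}$$

*Step 3: the Ritz value.* Fix $z\in K_k$. Replace the slopes of $\varphi_z$ by their absolute values, and reorder the linear pieces by decreasing slope. The resulting function $\varphi$, with $\varphi(0)=0$, is concave and nondecreasing. It satisfies $|\varphi_z|\le\varphi$ and $\int(\varphi')^2=z^THz$.

Both $\varphi'$ and $\varphi/t$ are nonnegative and nonincreasing, so (13) applies to their product. Using $h'=2t\rho$, the Cauchy–Schwarz inequality, and (12), we obtain

$$\|z\|^2\le N(\varphi)=\int_0^\infty\frac{\varphi\varphi'}{t}\,h'\,dt\le\int_0^\infty\frac{\varphi}{t}\,\varphi'\,dt\le2\int_0^\infty(\varphi')^2\,dt=2z^THz.$$

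Therefore $\lambda_k\ge\frac12$.

*Step 4: the iterate.* By (9), the slope of $\varphi_{s_k}$ lies between $0$ and $\rho$. Apply (13) to the function equal to $1/(2y)$ for $y\le t$ and zero afterwards:

$$0\le\varphi_{s_k}(t)\le\int_0^t\frac{h'(y)}{2y}\,dy\le\int_0^t\frac{\bar h'(y)}{2y}\,dy=:\Phi(t)=\begin{cases}t,&t\le1,\\1+\frac12\ln t,&t\ge1.\end{cases}$$

Since $\Phi$ is concave and increasing, (13) also applies to $\Phi\Phi'/t$. Hence

$$\|s_k\|^2\le N(\Phi)\le\int_0^\infty\frac{\Phi\Phi'}{t}\,\bar h'\,dt=\int_0^12t\,dt+\int_1^\infty\frac{1+\frac12\ln t}{2t^2}\,dt=\frac74.\qquad∎$$

### 3.3. Global convergence

The next result strengthens Lemma 1 of Dahito and Orban (2019).

**Theorem 2.** *Let $H$ be symmetric and $M\ge\max(\epsilon,\|H\|)$. Suppose that Algorithm 1 stops at index $k$ and returns $s$. Then $z^THz\ge\frac\epsilon2\|z\|^2$ for all $z\in K_k$, and*

$$\|s\|\le\max\Big(1,\frac{\sqrt7}{2\epsilon}\Big)\|g\|,\tag{14}$$

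$$-g^Ts\ge\max\Big(\tau,\sqrt{\frac{\epsilon}{2M}}\Big)\|g\|\,\|s\|.\tag{15}$$

*If $\tau>0$, then*

$$k<1+\sqrt{\frac M{2\epsilon}}\,\ln\frac2\tau.\tag{16}$$

*Proof.* All claims are immediate if $k=0$. Otherwise $1\le k\le\ell$ and $\eta_k>\epsilon$, so Theorem 1 gives the curvature bound and (14). If $k=1$, then $s$ is a positive multiple of $-g$, and (15) and (16) are clear. Assume from now on that $k\ge2$.

Let $T$ be the compression of $H$ to $K_k$. Its spectrum lies in $[\epsilon/2,M]$, and $T^jg=H^jg$ for $j<k$. By (9), $s=\sum_{j<k}c_jr_j$ with $0<c_j\le\rho_j/\zeta_j$. Since $\|r_j\|>\tau\|g\|$ for $j<k$,

$$-g^Ts=\sum_{j<k}c_j\|r_j\|^2\ge\tau\|g\|\sum_{j<k}c_j\|r_j\|\ge\tau\|g\|\,\|s\|.$$

By (10), $-g^Ts\ge s^THs\ge\frac\epsilon2\|s\|^2$. In addition,

$$c_0\ge\frac{\rho_0-\rho_1}{\zeta_0}=\alpha_1=\frac{g^TTg}{\|Tg\|^2}\ge\frac1M,$$

so $-g^Ts\ge\|g\|^2/M$. Multiplying the last two lower bounds on $-g^Ts$ completes the proof of (15).

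By Lemma 1, $\|r_{k-1}\|$ is the minimum of $\|R(T)g\|$ over polynomials $R$ of degree at most $k-1$ with $R(0)=1$. Let $\chi=2M/\epsilon$. The Chebyshev polynomial of $[\epsilon/2,M]$ (Saad (2003, section 6.11)) gives

$$\tau\|g\|<\|r_{k-1}\|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{k-1}\|g\|\le2e^{-2(k-1)/\sqrt\chi}\|g\|,$$

which yields (16). ∎

Now consider the outer iteration $x_{j+1}=x_j+t_jd_j$. Here $d_j$ is returned by Algorithm 1 for a symmetric $H_j$, the gradient $g_j=\nabla f(x_j)\neq0$, and a tolerance $\tau_j\in[0,1)$. The step length $t_j>0$ satisfies the Wolfe conditions

$$f(x_{j+1})\le f(x_j)+\omega_1t_jg_j^Td_j,\qquad g_{j+1}^Td_j\ge\omega_2g_j^Td_j,\qquad0<\omega_1<\omega_2<1.$$

**Corollary 1.** *Suppose that $f\ge f_{\rm low}$ and that $\nabla f$ is $L$-Lipschitz on $\{x:f(x)\le f(x_0)\}$. With $M_j=\max(\epsilon,\|H_j\|)$,*

$$\sum_j\max\Big(\tau_j^2,\frac{\epsilon}{2M_j}\Big)\|g_j\|^2\le\Gamma:=\frac{L\,(f(x_0)-f_{\rm low})}{\omega_1(1-\omega_2)}.$$

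*In particular, if $M_j\le M$ for all $j$, then for any $\delta>0$ at most $2\Gamma M/(\epsilon\delta^2)$ iterations have $\|g_j\|>\delta$.*

*Proof.* We use Zoutendijk's argument (Nocedal and Wright (2006, Theorem 3.2)). The second Wolfe condition gives $(1-\omega_2)|g_j^Td_j|\le Lt_j\|d_j\|^2$. The first then gives

$$f(x_j)-f(x_{j+1})\ge\frac{\omega_1(1-\omega_2)}{L}\,\frac{(g_j^Td_j)^2}{\|d_j\|^2}.$$

Insert (15) and sum over $j$. ∎

For $M\ge1\ge\epsilon$, the same argument based on (4) gives the factor $n^2(M/\epsilon)^6$ in place of $2M/\epsilon$. Corollary 1 also shows that $g_j\to0$ with no bound on $H_j$ when $\tau_j=\min(0.1,\sqrt{\|g_j\|})$, the choice made in the experiments of Dahito and Orban.

### 3.4. Sharpness

**Theorem 3.** *Over all dimensions, all positive definite $H$, all $g\ne0$, and $1\le k\le\ell$,*

$$\inf\frac{\lambda_k}{\eta_k}=\frac12,\qquad\sup\frac{\eta_k\|s_k\|}{\|g\|}=\frac{\sqrt7}2.$$

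*For each $\epsilon>0$, the constant in (14) is the smallest one valid for all inputs of Algorithm 1.*

*Proof.* Let $\xi>1$, $\sigma_{-1}=0$, and $\sigma_j=\xi^j$ for $0\le j<n$. Apply Lemma 3 with

$$\rho_j=\frac1{\sigma_j+\sigma_{j-1}},\qquad\zeta_j=\frac1{\sigma_j-\sigma_{j-1}}.$$

By (10) and (11), $\|v_j\|^2=\sigma_j=v_j^THv_j$ for all $j<n$. Thus $\eta_n=\|g\|=1$. Also $a_0=1$, and $a_j=a:=(\xi-1)/(\xi+1)$ for $j\ge1$.

The vector $z$ with partial sums $C_j=\sqrt{\sigma_j}$ satisfies

$$\|z\|^2=1+(n-1)a,\qquad z^THz=1+(n-1)\frac{\sqrt\xi-1}{\sqrt\xi+1}.$$

As $n\to\infty$, its Rayleigh quotient tends to $(\xi+1)/(\sqrt\xi+1)^2$, which tends to $\frac12$ as $\xi\downarrow1$.

The iterate $s_n$ has partial sums $C_j=1+ja$. Therefore

$$\|s_n\|^2=1+\sum_{j=1}^{n-1}\frac{\xi^{1-j}}{\xi+1}\,a\big(2+(2j-1)a\big)\ \xrightarrow[n\to\infty]{}\ 1+\frac{3\xi}{(\xi+1)^2},$$

which tends to $\frac74$ as $\xi\downarrow1$. Together with Theorem 1, this proves both identities.

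Finally, $\zeta_j/\rho_j\ge1$ for $j<n$. If we multiply $H$ by any $\epsilon'>\epsilon$ and take $\tau$ small enough, Algorithm 1 returns $s_n/\epsilon'$. If instead $H=0$, it returns $-g$. Hence neither entry of the maximum in (14) can be reduced. ∎

The test on $p_k$ is essential for these bounds.

**Example 3.1.** Let $M>2\epsilon$ and $q=(M-2\epsilon)/(M+2\epsilon)$. Apply Lemma 3 with $\rho_j=q^{2j}$ and $\zeta_j=2\epsilon\rho_j$, so that $\|g\|=1$. By (10), (11), and the triangle inequality,

$$z^THz\le2\epsilon(1+q)^2\sum_jq^{2j}C_j^2,\qquad\|z\|^2\ge(1-q^2)\sum_jq^{2j}C_j^2.$$

Hence $\|H\|\le2\epsilon(1+q)/(1-q)=M$.

Every nonzero residual has Rayleigh quotient $2\epsilon$, and by Lemma 2 so does every CG direction. A test on those vectors with threshold $\epsilon$ is never triggered. Yet $\|r_j\|=q^j$ for $j<n$, and the CG residual is no smaller. Both methods therefore need at least

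$$\min\Big(n,\ \frac{M-2\epsilon}{4\epsilon}\ln\frac1\tau\Big)$$

iterations to reach a tolerance $\tau>0$. With $\tau=0$, both return $s_n=-H^{-1}g$, and

$$\lim_{n\to\infty}\|s_n\|=\frac{\sqrt{1+q^2}}{2\epsilon(1-q^2)}\ge\frac{M}{16\epsilon^2}.$$

Since $\lambda_n\le1/\|s_n\|$, the curvature bound of Theorem 2 fails for large $M/\epsilon$, as do (14) and (16).

## 4. CR in a trust-region context

### 4.1. Truncated CG and truncated CR

Both methods follow a path from the origin. The *CG path* is the polygon through $s_0^C,\dots,s_\ell^C$, continued along the ray $s_\ell^C+tr_\ell$, $t\ge0$, if $r_\ell\ne0$. The *CR path* is the polygon through $s_0,\dots,s_\ell$, continued along $s_\ell+tr_\ell$ if $r_\ell\neq0$.

Let $s^C(\Delta)$ and $s^R(\Delta)$ be the first points of norm $\Delta$ on these paths. If a path has no such point, we take its endpoint.

By Lemma 2, the method of Steihaug (1983) with zero residual tolerance returns $s^C(\Delta)$. Algorithms 5 and 6 of Dahito and Orban (2019), with zero residual and curvature tolerances, follow the CR path. If they reach $s_\ell$ inside the region and $r_\ell\ne0$, they may replace $s^R(\Delta)$ by a feasible step along $p_\ell$, but only if its model value is no larger. In all cases their output $s$ satisfies

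$$m(s)\le m(s^R(\Delta)).\tag{17}$$

### 4.2. Main properties

Write points of either path as $\sum_{j\le\ell}c_jr_j$, with $c_\ell=0$ if $r_\ell=0$. We parametrize both paths by the sum of the coordinates,

$$u=c_0+\dots+c_\ell.$$

Let $A_j=a_0+\dots+a_j$. The CG path fills the coordinates one at a time, so its point $z^C(u)$ has partial sums

$$C_j=\min(A_j,u)\quad(j<\ell),\qquad C_\ell=u.\tag{18}$$

The point $z^R(u)$ of the CR path has the form

$$c_j=\frac{(\rho_j-\theta)_+}{\zeta_j}\quad(j<\ell),\qquad\theta\in[\rho_\ell,\rho_0],\qquad c_\ell\ge0,\qquad c_\ell\,(\theta-\rho_\ell)=0.\tag{19}$$

Indeed, with $c_\ell=0$, (19) equals $s_k$ at $\theta=\rho_k$ by (9), and it is affine in $\theta$ between consecutive such values. The ray corresponds to $\theta=\rho_\ell$ and $c_\ell>0$. Thus the CR path is a soft thresholding of the CG coordinates, as in the lasso with orthogonal design (Tibshirani (1996)).

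On both paths, $u$ ranges over $[0,\infty)$ if $r_\ell\ne0$, and over $[0,A_{\ell-1}]$ if $r_\ell=0$. Each coordinate is nondecreasing in $u$, and $0\le c_j\le a_j$ for $j<\ell$. By (10) and (11), the norm is strictly increasing and $m$ is strictly decreasing along each path.

**Lemma 4.** *For every $u$ in this range,*

$$\|z^R(u)\|\le\|z^C(u)\|\qquad\text{and}\qquad m(z^R(u))\le m(z^C(u)).$$

*Equality holds in the second inequality only if $z^R(u)=z^C(u)$.*

*Proof.* We use superscripts $R$ and $C$ for the coordinates of the two points. By (18) and (19),

$$0\le C_j^R\le\min(A_j,u)=C_j^C\quad(j<\ell),\qquad C_\ell^R=C_\ell^C=u.$$

The first inequality follows from (11). We also obtain $c_\ell^R\ge c_\ell^C\ge0$, because $c_\ell=u-C_{\ell-1}$.

Let $\theta$ be the threshold of $z^R(u)$. For any $z$ whose coordinates sum to $u$, (10) gives

$$m(z)+\theta u=\sum_{j\le\ell}\psi_j(c_j),\qquad\psi_j(c):=\tfrac12\zeta_jc^2-(\rho_j-\theta)c.$$

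For $j<\ell$, $c_j^R$ is the unique minimizer of $\psi_j$ over $c\ge0$. Hence $\psi_j(c_j^R)\le\psi_j(c_j^C)$, with equality only if $c_j^R=c_j^C$.

Consider the last term. If $c_\ell^R=0$, then $c_\ell^C=0$ too. Otherwise $\theta=\rho_\ell$, and $\psi_\ell(c)=\frac12\zeta_\ell c^2$ is nonincreasing for $c\ge0$. In both cases $\psi_\ell(c_\ell^R)\le\psi_\ell(c_\ell^C)$.

Summation proves the second inequality. Equality forces the first $\ell$ coordinates to agree, and then the last ones agree because the sums are equal. ∎

**Theorem 4.** *For every symmetric $H$, every $g\ne0$, and every $\Delta>0$,*

$$m(s^R(\Delta))\le m(s^C(\Delta)),\tag{20}$$

*and the inequality is strict unless $s^R(\Delta)=s^C(\Delta)$. If $s^R(\Delta)$ lies on the polygon through $s_0,\dots,s_\ell$, as it does whenever $H$ is positive definite, then also*

$$\|Hs^R(\Delta)+g\|\le\|Hs^C(\Delta)+g\|.\tag{21}$$

*Proof.* Write $s^C(\Delta)=z^C(u)$ and $s^R(\Delta)=z^R(u')$. By monotonicity of the norm, $u'$ is the largest parameter at which the CR path is feasible. Lemma 4 gives $\|z^R(u)\|\le\Delta$, so $u'\ge u$. Therefore

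$$m(z^R(u'))\le m(z^R(u))\le m(z^C(u)).$$

Equality throughout requires $u'=u$ and $z^R(u)=z^C(u)$. This proves (20) and its equality case.

Now suppose that $s^R(\Delta)$ lies on the polygon. Then $\ell\geq1$ and $u\le u'\le A_{\ell-1}$. Hence $z:=s^C(\Delta)=s_k^C+cr_k$ for some $k<\ell$ and $0\le c\le a_k$.

Let $\bar c=(\rho_k-\rho_{k+1})/\zeta_k$, and let $y$ be the point of the segment $[s_k,s_{k+1}]$ whose coordinate along $r_k$ is $\min(c,\bar c)$. The coordinates of $y$ are nonnegative and do not exceed those of $z$. Thus $\|y\|\le\|z\|\le\Delta$, and $s^R(\Delta)$ is at or beyond $y$ on the polygon. The residual norm is nonincreasing along the polygon, since it is convex and $s_{j+1}$ minimizes it over $K_{j+1}$. It remains to show that $\|Hy+g\|\le\|Hz+g\|$.

If $c\ge\bar c$, then $y=s_{k+1}$, which minimizes the residual norm over $K_{k+1}\ni z$. If $c<\bar c$, then $z-y\in K_k$. The residual at $y$ is a convex combination of $r_k$ and $r_{k+1}$, so it is orthogonal to $HK_k$. Therefore

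$$\|Hz+g\|^2=\|Hy+g\|^2+\|H(z-y)\|^2\ge\|Hy+g\|^2.\qquad∎$$

### 4.3. Convergence analysis

**Corollary 2.** *Let $s\ne0$ be returned by the truncated CR method of Dahito and Orban with zero curvature tolerance and any residual tolerance.*

1. *If the residual test does not stop the method, or stops it with a zero residual, then $m(s)\le m(\tilde s)$ for every feasible point $\tilde s$ of the CG path. This includes the Cauchy point and the step of truncated CG for any residual tolerance.*
2. *If the residual test stops the method, then $m(s)\le m(s^C(\|s\|))$.*

*Proof.* In the first case, $s$ is also the output for zero residual tolerance. Combine (17), (20), and the monotonicity of $m$ along the CG path. In the second case, $s$ is a CR iterate, so $s=s^R(\|s\|)$. Apply (20) with radius $\|s\|$. ∎

In the first case, CR attains the full Cauchy decrease, which implies (5) with $\kappa=\frac12$ (Conn, Gould, and Toint (2000, section 6.3)). Other guarantees transfer in the same way. For instance, Yuan (2000, Theorem 2) proved that $m(s^C(\Delta))\le\frac12\min_{\|z\|\le\Delta}m(z)$ for positive definite $H$, so the same bound holds for CR.

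No reverse comparison holds for indefinite $H$, even up to a constant factor.

**Example 4.1.** Let $\gamma\ge0$, $\Delta=1$, $g=(-1,0)^T$, and

$$H=\begin{pmatrix}1&1\\1&-\gamma\end{pmatrix}.$$

Truncated CG stops at $(1,0)^T$, where $m=-\frac12$. CR computes $s_1=(\frac12,0)^T$, $r_1=(\frac12,-\frac12)^T$, and $\zeta_1=-(1+\gamma)/4$. With $t=(\sqrt7-1)/4$,

$$s^R(1)=s_1+t\,(1,-1)^T,\qquad m(s^R(1))=-\tfrac38-t-\tfrac12(1+\gamma)t^2.$$

The ratio of the two decreases is unbounded as $\gamma\to\infty$. Here CG needs one product with $H$, and CR needs two.

## 5. Extension to nonlinear least squares

Let $f(x)=\frac12\|F(x)\|^2$, and write $F$ and $J$ for the residual and its Jacobian at the current iterate. The Gauss–Newton subproblem is (3) with $H=J^TJ$ and $g=J^TF$. On these data, LSQR (Paige and Saunders (1982)) generates the CG iterates, and LSMR (Fong and Saunders (2011)) generates the CR iterates.

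**Corollary 3.** *Let $J^TF\ne0$, with $J$ of any rank. Let $s^C$ and $s^R$ be obtained by following the polygons through the LSQR and LSMR iterates until they reach norm $\Delta$ or an exact least-squares solution. Then*

$$\|Js^R+F\|\le\|Js^C+F\|,\qquad\|J^T(Js^R+F)\|\le\|J^T(Js^C+F)\|.$$

*Proof.* The residual $r_\ell$ lies in the range of $J^T$, and $\|Jr_\ell\|^2=\zeta_\ell\le0$. Hence $r_\ell=0$, and neither path contains a ray. Since $\frac12\|Js+F\|^2=m(s)+\frac12\|F\|^2$, the claims are (20) and (21). ∎

At equal iteration count, each of the two methods is optimal for one of these norms. At equal radius, LSMR is at least as good in both.

## 6. Discussion

The curvature $\lambda_k$ could be tested exactly by factorizing a shifted Lanczos matrix alongside the iteration. Theorem 1 shows that the test already present in linesearch CR achieves this within a factor of two. When the test is triggered, the direction of low curvature is one of the vectors in storage.

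Theorem 4 offers a possible explanation for the trust-region results of Dahito and Orban. CG has the better model value at equal iteration count, but CR has the better one at equal step norm.

The results have three limitations. First, (9) and (11) give $\|s_k\|\le\|s_k^C\|$, so CR never reaches the boundary in fewer iterations than CG. Second, a positive residual tolerance may stop CR in the interior while CG goes on to a lower model value; only the second part of Corollary 2 then applies. Third, the comparison concerns a single subproblem, and does not order the total costs of two trust-region runs.

All our proofs rely on the exact relations (8). Whether the factor two and the dominance survive approximately in floating-point arithmetic remains open.
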